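# How Thin a Rectangle Can Two Unsupervised Learners Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Goldberg's version of PAC learning, each label class is given to its own unsupervised learner, and a point takes the label of the learner that scores it higher. Goldberg learned axis-parallel rectangles of aspect ratio $\alpha$ from a sample of size linear in $\alpha$, and asked whether the bound on $\alpha$ can be dropped. We show that the sample complexity at error $\epsilon$ is $\exp\Theta\big(\sqrt{\log(\alpha/\epsilon)\log(1/\epsilon)}\big)$. Thus $\alpha^{o(1)}$ examples suffice at fixed error, but unrestricted rectangles cannot be learned from any finite sample. Neither can cubes in three dimensions. If the learners share a random string, the sample complexity at fixed error falls to between $\Omega(\log^*\alpha)$ and $2^{2^{O(\log^*\alpha)}}$.

## 1 Introduction

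Many classifiers are built by fitting a model to each class in isolation and comparing the scores that the models give to a new point. Goldberg [6] asked what this procedure costs when the classifier must meet the PAC criterion. He gave algorithms for several concept classes, and continued the study in [7]. Palmer and Goldberg [10] bounded the risk of such classifiers when the class distributions can be estimated accurately. In the distribution-free setting such estimates are unavailable.

Axis-parallel rectangles show the difficulty well. Ordinary PAC learning needs $O(\epsilon^{-1}\log\delta^{-1})$ examples, whatever the shape of the target. The algorithm of [6, section 3.3] uses $\Theta(\alpha\epsilon^{-9}\log\delta^{-1})$ examples, where $\alpha$ bounds the ratio of the sides. We know of no earlier upper bound that is subpolynomial in $\alpha$, and of no earlier lower bound that grows with $\alpha$.

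### 1.1 Main Questions and Results

Let $m(\alpha,\epsilon,\delta)$ be the least sample size with which two unsupervised learners can learn rectangles of aspect ratio at most $\alpha$.

1. *What is the true dependence on $\alpha$?* For all $\alpha\ge1$, $\epsilon\le2^{-18}$ and $\delta\le2^{-9}$, theorems 2 and 3 give
$$2^{\Omega(\Lambda)}\le m(\alpha,\epsilon,\delta)\le2^{O(\Lambda)}\log(1/\delta),\qquad \Lambda=\sqrt{\log(\alpha/\epsilon)\log(1/\epsilon)}.$$
The algorithm runs in time polynomial in its sample size. For fixed $\alpha$ the bound is polynomial in $1/\epsilon$, with a degree that we have not optimized.

2. *Can the restriction be removed, or the dimension raised?* The first possibility is left open in [6], and the second is suggested there as likely. Theorem 4 rules out both, even for computationally unbounded learners. In particular, rectangles separate the framework from ordinary PAC learning.

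3. *Does coordination before seeing the data help?* A shared random string reduces the dependence on $\alpha$ to a function of $\log^*\alpha$ (theorem 5), but cannot remove it (theorem 6).

### 1.2 The Learning Framework

A target $T\subseteq X$ and a distribution $D$ determine two class distributions, namely $D$ conditioned on $T$ and on $X\setminus T$. Both classes are assumed to have positive mass. Two learners run the same algorithm, each on $m\ge1$ independent examples from one class, and neither is told which class it has. Each returns a score function on $X$. A point gets the label of the learner that scores it higher, and a fair coin settles ties.

The algorithm is $(\epsilon,\delta)$-PAC if, for every target and every $D$, this classifier has error at most $\epsilon$ with probability at least $1-\delta$. The algorithm may depend on $\epsilon$, $\delta$ and the concept class. Until section 3.3 the learners' random bits are independent. Scores $\pm\infty$ are allowed, since applying $\arctan$ preserves comparisons.

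### 1.3 Notation and Terminology

We write $f_P(x)$ for the random score of $x$ when the algorithm is trained on distribution $P$. A finite set used as a subscript stands for the uniform distribution on that set. A learner *rejects* $x$ by scoring it $-\infty$.

Rectangles and cubes are axis-parallel. The length of an interval $I$ is $|I|$. Logarithms have base 2, and $\log^*$ is the iterated logarithm. A *median* $\mu$ of a random variable $Y$ satisfies $\Pr[Y\le\mu]\ge1/2$ and $\Pr[Y\ge\mu]\ge1/2$.

## 2 General Results

The two results of this section hold over any domain. The first shows that the learners can raise their confidence without communicating.

**Lemma 1.** *Suppose that $\Pr_{x\sim P}[f_P(x)\le f_Q(x)]\le\epsilon/32$ whenever $P,Q$ are the two class distributions, in either order. Then the pointwise median of $O(\log(1/\epsilon\delta))$ independent runs is $(\epsilon,\delta)$-PAC.*

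*Proof.* The points at which the comparison fails with probability at least $1/16$ have $P$-mass at most $\epsilon/2$. At any other $x$, choose $z$ with $\Pr[f_P(x)<z]\le1/4\le\Pr[f_P(x)\le z]$. Independence gives $\Pr[f_Q(x)\ge z]<1/4$. By Hoeffding's inequality, the medians of an odd number $r$ of runs are correctly ordered at $x$ except with probability $2e^{-r/8}$. Make this at most $\epsilon\delta/2$, average over the two classes, and apply Markov's inequality. ◊

The second result says that if strips of columns in a grid can be learned, then a learner trained on a column must usually outscore one trained on a row.

Let $\epsilon\le2^{-18}$, $\delta\le2^{-9}$, $b=\lfloor2^{-17}/\epsilon\rfloor$ and $m\ge b$. Choose $L$ with $b^{L-1}\ge32m^2$, and put
$$\beta=2^{L+8}m,\qquad N=\beta^L.$$
A *grid* is a set $G\subseteq X$ of $N^2$ points, arranged in $N$ rows and $N$ columns. For $1\le i\le L$, divide the columns into $\beta^i$ equal consecutive groups, called the *strips of level $i$*.

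**Theorem 1.** *Suppose that each strip is the intersection of $G$ with a concept. Consider an $(\epsilon,\delta)$-PAC algorithm with sample size $m$, and let $\theta(x)$ be a median of $f_{\mathrm{row}(x)}(x)$. For uniformly random $x\in G$,*
$$\Pr[f_{\mathrm{col}(x)}(x)>\theta(x)]\ge7/8.$$

*Proof.* Call a distribution $P$ *good at $x$* if $\Pr[f_P(x)>\theta(x)]\ge31/32$. Put $\kappa=2^{10}\epsilon$, so that $2b\kappa\le1/64$.

*A single comparison.* Let $P$ be supported in a strip $J$, and let $Q$ be a distribution on $G$ with $Q(J)\le1/(4m)$. Let $Z$ be the set of $x\in J$ at which $P$ is not good, although $\Pr[f_Q(x)\ge\theta(x)]\ge1/2$. We claim that
$$P(Z)\le\kappa.\tag{1}$$
Let $Q'$ be $Q$ conditioned on $G\setminus J$. Samples of size $m$ from $Q$ and $Q'$ have variation distance at most $1/4$, so $\Pr[f_{Q'}(x)\ge\theta(x)]\ge1/4$ on $Z$. Under $D=(P+Q')/2$, each $x\in Z$ is therefore misclassified with probability at least $\frac1{32}\cdot\frac14\cdot\frac12=2^{-8}$. The $P$-error inside $Z$ never exceeds $P(Z)$, and exceeds $2\epsilon$ with probability at most $\delta$. Hence $2^{-8}P(Z)\le2\epsilon+2^{-9}P(Z)$, which is (1).

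*Induction on the level.* Let $J_i(x)$ be the level-$i$ strip containing $x$. For $W\subseteq G$, let $\mathrm{Bad}_i(W)$ be the set of $x\in W$ at which the uniform distribution on $W\cap J_i(x)$ is not good. We show that if $W$ lies in at most $b^{i-1}$ rows, then
$$|\mathrm{Bad}_i(W)|\le|W|/32+e_i,\qquad e_i=2^{i+3}(m/\beta)\,b^{i-1}N.\tag{2}$$
For $i=1$, apply (1) in each strip, with $Q$ uniform on the row containing $W$.

Now let $W$ lie in $b^i$ rows. Split it into $W_1,\dots,W_b$, each lying in $b^{i-1}$ rows. To keep errors from accumulating, we use the induction hypothesis twice. Put $W_j'=\mathrm{Bad}_i(W_j)$ and $W_j''=\mathrm{Bad}_i(W_j')$. Then
$$\sum_j|W_j''|\le|W|/1024+\tfrac{33}{32}be_i.$$
Every other $x\in W$ belongs to some $V$, among the $2b$ sets $W_j,W_j'$, such that the uniform distribution on $V\cap J_i(x)$ is good at $x$.

Call a level-$i$ strip *thin for $V$* if it contains fewer than $4mb^{i-1}N/\beta^{i+1}$ points of $V$. Summed over the $2b$ sets, the number of points of $V$ in strips thin for $V$ is at most $8(m/\beta)b^iN\le be_i/2$.

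If a level-$i$ strip $J'$ is not thin, the uniform distribution on $V\cap J'$ gives mass at most $1/(4m)$ to each level-$(i+1)$ strip $J\subseteq J'$. Use it as $Q$ in (1), with $P$ uniform on $W\cap J$. Summing over $J$ and $V$ bounds the remaining points of $\mathrm{Bad}_{i+1}(W)$ by $2b\kappa|W|\le|W|/64$. The three contributions total at most $|W|/32+2be_i$. Since $2be_i=e_{i+1}$, this proves (2).

*Passing to a whole column.* Let $W$ be the union of $b^{L-1}$ distinct random rows. By (2), $|\mathrm{Bad}_L(W)|\le|W|/16$. Choose $x$ uniformly in $W$ and train on $W\cap\mathrm{col}(x)$. The score exceeds $\theta(x)$ with probability at least $1-1/16-1/32$.

Compare this experiment with training on all of $\mathrm{col}(x)$. Conditioned on $x$ and the $m$ examples being distinct, they have the same joint law in both experiments. In either experiment a repetition has probability at most $m^2/b^{L-1}\le1/32$. So the two laws have variation distance at most $1/32$, and the theorem follows. ◊

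## 3 Concrete Learning Problems

### 3.1 Rectangles with Bounded Aspect Ratio

Call a product of two intervals *$\alpha$-fat* if both lengths are infinite, or if both are positive, finite and within a factor $\alpha$. The complement of a bounded rectangle is a union of four half-planes. So the case $k=4$ of the next theorem includes single rectangles.

**Theorem 2.** *Suppose that the target and its complement are each a union of at most $k$ $\alpha$-fat rectangles. For $\epsilon,\delta\le1/2$ there is an $(\epsilon,\delta)$-PAC algorithm with sample size*
$$2^{O\left(\sqrt{\log(\alpha k/\epsilon)\log(k/\epsilon)}\right)}\log(1/\delta).$$
*Training and scoring take a number of arithmetic operations polynomial in the sample size.*

As in [6], a learner partitions the plane using its data, and rejects points that are extreme in their cell. The new part is the score. It examines the data at many scales, so that the correct learner's gain on one axis outweighs its loss on the other.

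We use a form of the standard one-dimensional maximal inequality.

**Lemma 2.** *Let $P,Q$ be probability measures on $\mathbf R$, let $u\sim P$, and let $\lambda,\gamma>0$.*

*(a) Except with probability $2/\lambda$, every compact interval $I\ni u$ has $Q(I)\le\lambda P(I)$.*

*(b) Except with probability $4/\lambda$, all compact intervals with $u\in I'\subseteq I$ and $Q(I)<\gamma P(I)$ satisfy $Q(I')\le\lambda\gamma P(I')$.*

*Proof.* For finite measures $\mu,\nu$, let $E$ be the union of the bounded open intervals with $\nu(I)>\lambda\mu(I)$. By continuity of measure, $E$ contains every compact interval satisfying this inequality. A compact subset of $E$ has a finite cover by the open intervals, and a minimal such cover contains no point three times. Hence $\mu(E)\le2\nu(\mathbf R)/\lambda$. This gives (a).

The same bound shows that all compact intervals with $Q(I)<\gamma P(I)$ lie in an open set $E_0$ with $Q(E_0)\le2\gamma$. For (b), apply it again with $\mu=P$, $\nu=Q|_{E_0}$ and threshold $\lambda\gamma$. ◊

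**The Algorithm.** Put $n=\lceil\log\alpha\rceil+1$. The integers $g\ge1$ and $\ell>h\ge2$ are fixed later. Define the *depth* of a length $r$ as $\langle r\rangle=\lfloor-\log r\rfloor$, with $\langle0\rangle=\infty$.

A *selector* is a rule $R(a,c)$, defined for nondecreasing sequences $a(h),\dots,a(\ell)$ and caps $c$ with values in $\mathbf Z\cup\{\infty\}$, such that
$$\min(a(h),c)\le R(a,c)\le\min(a(\ell),c).\tag{3}$$
Given a selector, each learner proceeds as follows.

1. Draw a sample $S$ of size $M=2^{2\ell+g+h+3}$ and a sample $\tilde S$ of size $2^{h+2}(2M+1)^2$.
2. Divide each axis into *pieces*: the coordinates of $S$, as singletons, and the open intervals that remain. A *cell* is a product of two pieces. Let $C=C_1\times C_2$ be the cell containing the query $x=(x_1,x_2)$.
3. For $j\in\{1,2\}$ and $h\le t\le\ell$, let $\rho_j^\pm(t)$ be the least $r\ge0$ such that the closed interval between $x_j$ and $x_j\pm r$ contains the $j$-th coordinates of at least $2^{-t}M$ points of $S$.
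4. Reject $x$ if
   - (a) one of these radii does not exist, or
   - (b) $|C_j|>2^{-g}\max_\pm\rho_j^\pm(\ell)$ for some $j$, or
   - (c) $x$ is outside the closed bounding box of $\tilde S\cap C$ (which may be empty).
5. Otherwise put
$$a_j^\pm(t)=\langle\rho_j^\pm(t)\rangle,\qquad d_j=\min_\pm a_j^\pm(\ell),\qquad c_j=d_{3-j}+n,\qquad F_j=\min_\pm R(a_j^\pm,c_j),$$
and give $x$ the score $F_1+F_2$.

**Proving That the Algorithm is PAC.** Consider learners trained on $P$ and $Q$, and a query $x\sim P$. Primes mark the quantities of the $Q$-learner.

Call $S$ *accurate* if, on both axes, each interval has empirical mass within $2^{-\ell-1}$ of its true mass. The Dvoretzky–Kiefer–Wolfowitz inequality [9] says that an empirical distribution function has uniform error above $u$ with probability at most $2e^{-2Mu^2}$. So both learners' samples are accurate except with probability $O(2^{-h})$.

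**Lemma 3.** *The $P$-learner rejects $x$ with probability $O(2^{-h})$.*

*Proof.* Sort $x_j$ together with the $j$-th coordinates of $S$ as $z_1\le\dots\le z_{M+1}$, breaking ties at random. The position $i$ of $x_j$ is uniform. Except with probability $2^{1-h}$, it has at least $2^{-h}M$ positions on each side, and then (a) does not apply on this axis. Consider only these positions.

Put $q=2^{-\ell}M$. If (b) applies, then $x_j$ is not tied with a sample value, and
$$z_{i+1}-z_{i-1}>2^{-g-1}(z_{i+q}-z_{i-q}).$$
Take a run $p,\dots,p'$ of at most $q$ positions, and let $\Delta=z_{p'+1}-z_{p-1}$. Over the run, the left sides sum to at most $2\Delta$, while each right side is at least $2^{-g-1}\Delta$. So at most $2^{g+2}$ positions of the run satisfy the inequality. Since $M/q$ runs cover the positions, (b) has probability at most $2^{g+2}/q\le2^{-h}$ on each axis.

Finally, fix $S$. In each cell, at most four of the points of $\tilde S$ and $x$ lie outside the bounding box of the others in that cell. There are at most $(2M+1)^2$ cells, so by exchangeability (c) has probability at most $2^{-h}$. ◊

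Call the selector *stable* if, for all $P,Q$ and each axis and sign, the following event has probability $O(2^{-h})$: neither learner rejects $x$, their sequences and caps satisfy
$$c'<\infty,\qquad c'\le c,\qquad c'\le a(h)+2n,\tag{4}$$
and yet $R(a,c)\le R(a',c')-g$.

**Lemma 4.** *Let the selector be stable, and let $U=U_1\times U_2$ be $\alpha$-fat with $Q(U)=0$. Then $\Pr[x\in U\text{ and }f_P(x)\le f_Q(x)]=O(2^{-h})$.*

*Proof.* Let $E$ be an interval chosen independently of $x$ and $S$. Except with probability $2^{2-h}$, if $x_j\in E$ then both $E\cap(-\infty,x_j]$ and $E\cap[x_j,\infty)$ have marginal $P$-mass at least $2^{1-h}$. When $S$ is accurate, this gives
$$x_j\in E\ \Longrightarrow\ \rho_j^\pm(h)\le|E|.\tag{5}$$
At a cost of $O(2^{-h})$, assume (5) for $E=U_j$, and for the pieces of the $Q$-learner that meet both $U_j$ and its complement. There are at most two such pieces on each axis.

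By lemma 3, we may assume that the $P$-learner does not reject $x\in U$. If the $Q$-learner rejects, we are done. Otherwise test (b) gives $\langle|C_j'|\rangle\ge d_j'+g$ for both $j$.

*Case 1: $C_j'\subseteq U_j$ for some $j$, say $j=1$.* The $Q$-learner's examples in $C'$ have second coordinates outside $U_2$. By test (c), they occur on both sides of $x_2$. Thus $U_2$ is bounded and contained in $C_2'$. By fatness, the depths $D_j=\langle|U_j|\rangle$ are finite and differ by at most $n$. We have
$$d_j\ge\min_\pm a_j^\pm(h)\ge D_j,\qquad D_2\ge d_2'+g.$$
Since $c_2\ge D_1+n\ge D_2$, inequality (3) gives $F_2\ge D_2\ge F_2'+g$. On the other axis,
$$c_1'=d_2'+n\le D_2+n\le\min\big(c_1,\ a_1^\pm(h)+2n\big).$$
So (4) holds for both signs, and $F_1>F_1'-g$ except on an event of probability $O(2^{-h})$. Both $F_j'$ are finite, so $F_1+F_2>F_1'+F_2'$.

*Case 2: each $C_j'$ meets the complement of $U_j$.* Both pieces have positive length, so both $d_j'$ are finite. By (5), $a_j^\pm(h)\ge d_j'+g$ for both $j$. Hence also $c_j\ge c_j'+g$. By (3), $F_j\ge\min(d_j',c_j')+g\ge F_j'+g$ on both axes. ◊

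*Proof of theorem 2.* Put $s=h+2$. Fix an axis and a sign, and suppose that neither learner rejects. Except on an event of probability $O(2^{-h})$,
$$a(t+s)\ge a'(t)\qquad(h\le t\le\ell-s).\tag{6}$$
To see this, assume accurate samples, and apply lemma 2(a) to the marginals with $\lambda=2^h$. The interval defining $\rho'(t)$ has $Q$-mass at least $2^{-t-1}$. Its $P$-mass is therefore at least $2^{-t-h-1}$, and its empirical $P$-mass is at least $2^{-t-s}$. This argument is valid for any $g$ and $\ell$.

Now choose $g=\lceil\sqrt{ns}\,\rceil$, $\ell=h+s+\lceil4ns/g\rceil$, and
$$R(a,c)=\max_{h\le t\le\ell}\Big(\min(a(t),c)-\frac{g(t-h)}{2s}\Big).$$
This satisfies (3). Assume (4) and (6), and let $t$ attain the maximum for $(a',c')$. If $t\le\ell-s$, the term $t+s$ gives $R(a,c)\ge R(a',c')-g/2$. Otherwise the penalty at $t$ is at least $2n$, so
$$R(a',c')\le c'-2n\le\min(a(h),c)\le R(a,c).$$
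The selector is therefore stable.

Summing lemma 4 over the rectangles of either class gives failure probability $O(k2^{-h})$. Take $h=\log(k/\epsilon)+O(1)$ and apply lemma 1. Each run uses $2^{O(\ell+g)}=2^{O(h+\sqrt{nh})}$ examples. The computation consists of sorting, scanning and evaluating the displayed formulas. ◊

### 3.2 Optimality, and Classes That Cannot Be Learned

**Theorem 3.** *For $\alpha\ge1$, $\epsilon\le2^{-18}$ and $\delta\le2^{-9}$,*
$$\log m(\alpha,\epsilon,\delta)=\Omega\big(\sqrt{\log(\alpha/\epsilon)\log(1/\epsilon)}\big).$$

*Proof.* We first show that $m>1/(16\epsilon)$. Give three points on a horizontal line the masses $1/2-2\epsilon$, $4\epsilon$, $1/2-2\epsilon$. Let the target be a square containing either the first point or the first two. If $m\le1/(16\epsilon)$, the middle point goes unseen with probability at least $1/2$, and the learners' inputs are then the same for both targets. For one target, the error is at least $2\epsilon$ with probability at least $1/4$, a contradiction.

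In particular $m\ge b$. Take the least $L$ allowed in theorem 1, and suppose that $\alpha\ge N$. Every vertical or horizontal strip of $\{1,\dots,N\}^2$ is cut out by a rectangle of aspect ratio at most $N$. So theorem 1 applies to this grid and to its transpose, and the two probabilities sum to at least $7/4$.

On the other hand, at each $x$ one of the two medians is no larger than the other. The corresponding score exceeds the other median with probability at most $1/2$. So the sum is at most $3/2$. This contradiction shows that $\alpha<N$.

Since $m\ge b\ge2$, we have $L\le9\log m/\log b$. Therefore
$$\log\alpha<L(L+8+\log m)\le162(\log m)^2/\log b.$$
Combine this with $\log m\ge\log b\ge\frac1{19}\log(1/\epsilon)$. ◊

**Theorem 4.** *For $\epsilon=2^{-18}$ and $\delta=2^{-9}$, no finite sample size suffices to learn*

*(a) rectangles in $\mathbf R^2$;*

*(b) cubes in $\mathbf R^3$;*

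*(c) unions of two rectangles in $\mathbf R^2$, even if each learner is told its label.*

*Proof.* Part (a) follows from theorem 3. For the others, we may assume $m\ge b$, since examples can be ignored.

For (b), map triples of digits in $\{0,\dots,N-1\}$ injectively to $\mathbf R^3$ by
$$(i,j,k)\mapsto(N^2i+Nj+k,\ \ N^2j+Nk+i,\ \ N^2k+Ni+j).$$
Through each point there are three *lines*, along which only $i$, only $j$ or only $k$ varies. Fixing $k$ gives a grid whose rows are $i$-lines and whose columns are $j$-lines. Within this grid, a lower bound on $i$ is a lower bound on the first coordinate, and an upper bound on $i$ is an upper bound on the third. So every strip is cut out by a cube of side $N^3$.

By theorem 1, the $j$-line score at a random point exceeds the median $i$-line score with probability at least $7/8$. By cyclic symmetry, the same holds for $k$ against $j$, and for $i$ against $k$. At each point, however, one of the three medians is no larger than its predecessor. The three probabilities thus sum to at most $5/2<21/8$, a contradiction.

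For (c), both strips and their complements in the grid are cut out by concepts. Hence (1) holds whichever of the two algorithms is run on $P$, provided the other is run on $Q$. Take $L$ even. In the proof of theorem 1, use the positive learner on rows and at even levels, and the negative learner at odd levels. The conclusion of theorem 1 follows for the positive learner. Transposing gives the contradiction of theorem 3. ◊

### 3.3 Rectangles with Shared Randomness

Now let the learners read a common random string, independent of the data. The confidence $\delta$ also covers the choice of this string.

**Theorem 5.** *Fix $k,\epsilon,\delta$. With shared randomness, the targets of theorem 2 can be learned from $2^{2^{O(\log^*\alpha)}}$ examples, for $\alpha\ge4$.*

Only the selector changes. We use a recursion on the number of digits, an idea due to Beimel, Nissim and Stemmer [2] in private learning (see [3] for sharp bounds). Impagliazzo, Lei, Pitassi and Sorrell [8] used such a recursion for reproducible medians. We prove the variant needed here.

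Call nondecreasing functions $a,a'$ on $[0,1]$ *$\sigma$-close* if $a(u)\le a'(u+\sigma)$ and $a'(u)\le a(u+\sigma)$ for $0\le u\le1-\sigma$. For such functions and any $z$,
$$\{u:\text{exactly one of }a(u),a'(u)\text{ is at least }z\}\text{ has length at most }\sigma.\tag{7}$$

**Lemma 5.** *There is a randomized integer-valued rule $J$ on nondecreasing functions $a:[0,1]\to\{0,\dots,V\}$ such that $a(0)\le J(a)\le a(1)$ always. If $a,a'$ are $\sigma$-close and the same random bits are used, then $\Pr[J(a)\ne J(a')]\le K_V\sigma$, for an integer $K_V=2^{O(1+\log^*V)}$.*

*Proof.* For $V\le4$, return $a(u)$ for uniform $u$. By (7) we can take $K_V=4$.

For larger $V$, let $\lambda(v)$ be the number of binary digits of $a(\frac23+\frac v6)-a(\frac13-\frac v6)$, where zero has no digits. This is nondecreasing on $[0,1]$ and at most $V'=\lfloor\log V\rfloor+1$. Compute $j=J(\lambda)$ recursively, and put $q=2^{\max(j-1,0)}$. Choose $u\in[\frac13,\frac23]$ and $w\in[0,\frac16]$ uniformly, and put $z=q\lfloor a(u)/q\rfloor$. Return $z$ if $a(w)\le z$, and $z+q$ otherwise.

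In the first case the output lies in $[a(w),a(u)]$. In the second case $q>1$, so $a(\frac56)-a(\frac16)\ge2^{\lambda(1)-1}\ge q$. Since $z<a(\frac16)$, we get $a(u)<z+q\le a(\frac56)$.

If $a,a'$ are $\sigma$-close, their digit functions are $6\sigma$-close. So they yield different $j$ with probability at most $6K_{V'}\sigma$. Suppose that they yield the same $j$. As $a(\frac23)-a(\frac13)<2q$, each function has at most three possible values of $z$. By (7) at these six values, the two choices of $z$ differ with probability at most $18\sigma$. If they agree, the final tests differ with probability at most $6\sigma$. So $K_V=6K_{V'}+24$ suffices. ◊

**The Algorithm.** Put $g=1$, $V=2^{h+1}n$ and $\Gamma=2^h(K_V+1)$. Starting from $W_{2^h+1}=0$, define for $i=2^h,\dots,1$
$$s_i=W_{i+1}+2h+4,\qquad W_i=\Gamma s_i.$$
Put $p_1=h$, $p_{i+1}=p_i+W_i$ and $\ell=p_{2^h+1}$. *Window $i$* consists of the levels $p_i,\dots,p_{i+1}$.

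The shared string supplies a uniform window $i$, a uniform $u\in[0,1]$, the bits for $J$, and a partition of $\mathbf Z$ into blocks of $V$ consecutive integers with uniform offset. Compute $R(a,c)$ as follows.

1. Put $\bar a(v)=a(p_i+\lfloor vW_i\rfloor)$ for $v\in[0,1]$.
2. If $\bar a(u)=\infty$, put $R_0(a)=\infty$. Otherwise replace each value of $\bar a$ by the nearest member of the block containing $\bar a(u)$. Let $R_0(a)$ be the result of applying $J$ within that block.
3. Return $\min(R_0(a),c)$.

We have $\bar a(0)\le R_0(a)\le\bar a(1)$, so (3) holds.

**Proving That the Algorithm is PAC.** We verify stability. Fix an axis and a sign, and let $P,Q$ denote the marginals on that axis. Assume accurate samples, inequality (6), and the conclusion of lemma 2(b) with $\lambda=4^h$ for each $\gamma=2^{2-s_i}$. These assumptions cost probability $O(2^{-h})$ in total, and do not involve the shared string.

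Call window $i$ *near* if $a(t)\le a'(t+s_i)$ for $p_i\le t\le p_{i+1}-s_i$. By (6), the functions $\bar a,\bar a'$ are then $(1/\Gamma)$-close. Call it *far* if $a(p_i)\ge a'(p_{i+1})$.

We claim that every window following a window that is not near is far. Suppose that $a(t)>a'(t+s_i)$ in window $i$, and let $I$ be the interval defining $\rho(t)$. Then $\rho(t)<\rho'(t+s_i)$, so accuracy gives $P(I)\ge2^{-t-1}$ and $Q(I)<2^{1-t-s_i}$. By lemma 2(b), each compact $I'\subseteq I$ containing the query coordinate satisfies
$$Q(I')\le2^{-W_{i+1}-2}P(I').$$
If a window $r>i$ is not far, then $\rho'(p_{r+1})<\rho(p_r)\le\rho(t)$. So the interval $I'$ defining $\rho'(p_{r+1})$ lies in $I$, and has $Q(I')\ge2^{-p_{r+1}-1}$ and $P(I')<2^{1-p_r}$. Hence $Q(I')>2^{-W_r-2}P(I')$. As $W_r\le W_{i+1}$, this is a contradiction.

Thus at most one window is neither near nor far, and it is chosen with probability $2^{-h}$. Assume (4). In a far window $R_0(a)\ge R_0(a')$, and so $R(a,c)\ge R(a',c')$. The same conclusion follows from (3) if $c'\le a(h)$.

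It remains to treat a near window with $a(h)<c'\le a(h)+2n$. Except with probability $2n/V=2^{-h}$, one block $Z$ contains both $a(h)$ and $c'$. Then $\bar a(u)$ is not below $Z$, and the following cases are exhaustive.

- If $\bar a(u)$ is above $Z$, then $R_0(a)>c'$.
- If $\bar a'(u)$ is below $Z$, then $R_0(a')<a(h)\le R_0(a)$.
- The event that $\bar a(u)\in Z$ and $\bar a'(u)$ is above $Z$ has probability at most $1/\Gamma$, by (7).
- If both lie in $Z$, then $J$ is applied to the two functions clipped to $Z$. These are $(1/\Gamma)$-close, so $R_0(a)=R_0(a')$ except with probability $K_V/\Gamma$.

Outside the exceptional events, $R(a,c)\ge R(a',c')$. So the selector is stable, and by lemma 4 the expected error is $O(k2^{-h})$. Take $h=\log(k/\epsilon\delta)+O(1)$ and apply Markov's inequality.

For fixed $h$ we have $\ell=\Gamma^{O(1)}=2^{O(\log^*\alpha)}$, and the sample size is $2^{O(\ell)}$. This proves theorem 5. ◊

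### 3.4 A Lower Bound with Shared Randomness

The proof of theorem 1 needs independent scores, so a different argument is required. We use Ramsey's theorem to make the algorithm's behaviour depend only on order, as Alon, Livni, Malliaris and Moran [1] did for private learning.

**Theorem 6.** *There is a constant $\epsilon_0>0$ such that every $(\epsilon_0,\epsilon_0)$-PAC algorithm for rectangles of aspect ratio at most $\alpha$ needs $\Omega(\log^*\alpha)$ examples, even with shared randomness.*

A *configuration* is a list of $m$ points whose coordinates on each axis are distinct and nonzero. Its *sort* is its equivalence class under increasing bijections of the two axes that fix 0. For a pair $(S,S')$ with no common coordinate on either axis, the *type* is defined in the same way.

Consider an axis on which both lists have points on both sides of 0.

- $S'$ is *inside* $S$ if, on each side, all its points are nearer to 0 than all those of $S$.
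- $S'$ is *beyond* $S$ if, on each side and for all $t\ge1$, its $t$-th point from 0 is farther out than that of $S$. When there are fewer than $t$ points, the $t$-th means the last.

Both relations are transitive. A *V-type* has $S'$ inside $S$ horizontally and beyond $S$ vertically. An *H-type* is the transpose of a V-type.

**Lemma 6.** *Suppose we are given a V-type and an H-type from sort $\sigma_0$ to sort $\sigma_1$, and one of each from $\sigma_1$ to $\sigma_0$. Then there is a cyclic sequence of $8m$ configurations in which every step has one of these four types.*

*Proof.* Realize the two V-types by $(S_0,S_1)$ and $(S_1,S_2)$. Choose a pair $\varphi$ of increasing bijections, fixing 0, with $\varphi S_0=S_2$. Let $y_1<\dots<y_r$ be the positive vertical coordinates of $S_0$. Then $\varphi(y_t)>y_t$.

Whenever $\varphi(y_t)<y_{t+1}$, we may also prescribe $\varphi(\varphi(y_t))=y_{t+1}$, which is consistent with monotonicity. Then $\varphi^2(y_t)\ge y_{t+1}$ for all $t<r$, and so $\varphi^{2m}(y_1)>y_r$. Treat the negative side likewise.

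The sequence $S_0,S_1,\varphi S_0,\varphi S_1,\dots$ reaches $S^*=\varphi^{2m}S_0$ in $4m$ steps. Horizontally $S^*$ is inside $S_0$, and vertically $S_0$ is inside $S^*$. Together with the sort $\sigma_0$, these facts determine the type of the pair. The H-types therefore give a sequence of $4m$ steps whose endpoints have the type of $(S^*,S_0)$. Map it onto a sequence from $S^*$ to $S_0$. ◊

*Proof of theorem 6.* We may assume that $m$ exceeds any fixed constant.

*A distribution on types.* Let $\lambda=10^8$, and choose $u\in[0,1]$ and $w\in[-1,\lambda]$ uniformly. Let $P$ and $Q$ be uniform on
$$[0,1]\times[0,\lambda]\qquad\text{and}\qquad\big([-1-u,-1]\cup[2,3-u]\big)\times[w,w+1],$$
respectively. Draw $x\sim P$, $S'\sim P^m$ and $S\sim Q^m$. Condition on $x_2\in[w,w+1]$, an event of probability $1/(\lambda+1)$. Let $\pi$ be the law of the type of $(S,S')$, with $x$ as origin.

Under this conditioning, the quantiles of $x$ in the four marginals are $x_1$, $x_2/\lambda$, $u$ and $x_2-w$. They are independent and uniform. So the sorts of $S$ and $S'$ are independent, with a common law that is invariant under transposition.

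Moreover, $\pi$ gives a V-type with probability at least $0.99$. Indeed, with probability at least $0.992$ all four quantiles lie in $[0.001,0.999]$. Then, with probability tending to 1 as $m$ grows, $S'$ is inside $S$ horizontally, and on each vertical side of $x$:

- $S$ has $\nu\ge m/2000$ points;
- $S'$ has $\nu'\le2m/\lambda$ points within $[w,w+1]$, and at least one farther out.

The $\nu+\nu'$ points are interleaved uniformly at random. By the ballot theorem, $S$ stays strictly ahead in the count outward from $x$ with probability $(\nu-\nu')/(\nu+\nu')\ge1-8000/\lambda$. If this happens on both sides, $S'$ is beyond $S$.

*A homogeneous grid.* Suppose that the algorithm handles aspect ratio $N$. Run it on every sample from $\{1,\dots,N\}^2$, with one shared string and independent private bits for different samples. Let $\omega$ denote all these bits. For a pair $Z=(S,S')$, let $\xi(Z,x)$ indicate that $S'$ gives $x$ a strictly higher score than $S$ does.

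The number $\mathbf E_\omega[\xi(Z,x)\xi(Z',x)]$ depends on $8m+2$ coordinates. Colour each set of $8m+2$ integers by these numbers, rounded down to multiples of $\gamma$, for all ways of drawing the coordinates from the set. The Erdős–Rado bound [5] gives, for any $p$-colouring of $d$-sets, a monochromatic set of size $N_0$ once $N$ exceeds a tower of twos of height $O(d)$ topped by $p+N_0$.

Discard the top $8m+2$ elements of such a set, and use half of the rest for each axis. On the resulting subgrid, arguments with the same order relations (including equalities) on each axis give expectations within $\gamma$. Below, $N_0$ and $1/\gamma$ are $m^{O(m)}$. So it suffices to derive a contradiction from the subgrid, which exists when $N$ is a tower of height $O(m)$.

*Averaging.* Take a central point $x$ of the subgrid as origin. On each half-axis, mark $8m^2$ disjoint runs of $r$ consecutive grid values. A *coarse* configuration has runs as its coordinates. It is *refined* by choosing a value from each run independently and uniformly. For a coarse pair $Z$, let $Y_Z(\omega)$ be the average of $\xi$ over its refinements. We claim that coarse pairs of the same type satisfy
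$$\|Y_Z-Y_{Z'}\|_2\le4m\sqrt{2/r+4\gamma}.\tag{8}$$

First suppose that they differ in one coordinate, and fix a refinement of the others. The two runs give indicators $\xi_1,\dots,\xi_{2r}$, and the numbers $\mathbf E\,\xi_i\xi_j$ with $i\ne j$ are within $\gamma$ of a common value. Expand the square of $r^{-1}(\sum_{i\le r}\xi_i-\sum_{i>r}\xi_i)$. The common value cancels, so the expectation is at most $2/r+4\gamma$. Averaging over refinements does not increase this bound.

In general, $Z$ can be changed to $Z'$ by at most $4m$ such moves without changing type. On each axis, first move the coordinates that must decrease, from lowest to highest, and then the others, from highest to lowest. The triangle inequality gives (8).

*The contradiction.* Choose a coarse representative $Z_\tau$ of each type $\tau$, and put $p_\tau=Y_{Z_\tau}$. Transfer the distributions $P,Q$ above to the subgrid, by cutting $[-2,3]$ and $[-1,\lambda+1]$ into equal intervals and mapping these in order to the grid values. The images are separated by a rectangle of aspect ratio at most $N$. The transfer changes the type with conditional probability $O(m^2/N_0)$.

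With equal class priors the expected error is at most $2\epsilon_0$. Allowing for the priors, ties and conditioning, we obtain
$$\mathbf E_\omega\mathbf E_{\tau\sim\pi}(1-p_\tau)\le8(\lambda+1)\epsilon_0+\gamma+O(m^2/N_0)\le0.001$$
for a small absolute constant $\epsilon_0$, small $\gamma$ and large $N_0$. The same holds for the transpose of $\pi$.

For at least half of all $\omega$, both averages over $\tau$ are at most $0.004$. For such $\omega$, two independent random sorts are joined by a V-type with $p_\tau>0.9$ with probability at least $1-0.04-0.01$. This also holds in the reverse direction, and for H-types. Hence there are four types as in lemma 6, all with $p_\tau>0.9$.

There are $m^{O(m)}$ quadruples as in lemma 6. For each, fix in advance a cycle of coarse configurations; the $8m^2$ runs on each half-axis suffice. Choose $r$ and $1/\gamma$ large, of size $m^{O(m)}$. By (8) and Chebyshev's inequality, with probability greater than $1/2$ every step $Z$ of every such cycle has $|Y_Z-p_\tau|\le0.1$, where $\tau$ is its type.

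So for some $\omega$ there is a cycle with $Y_Z>0.8$ at every step. Fix this $\omega$, and let $\mu(S)$ be a median of the score of $x$ under a random refinement of $S$. If a step $(S,S')$ had $\mu(S')\le\mu(S)$, independence of the refinements would give $Y_{(S,S')}\le3/4$. (This is the familiar bound for nontransitive dice [11].) Thus $\mu$ increases strictly around the cycle, which is impossible. ◊

## 4 Conclusion and Open Problems

Rectangles have VC dimension 4, so their ordinary sample complexity does not depend on shape [4]. For two unsupervised learners it does, and theorems 2 and 3 determine the dependence up to a constant factor in the exponent. Bounded aspect ratio restores learnability in the plane, but not in three dimensions.

The constant in the exponent remains open. With shared randomness our bounds are not tight, and the exact function of $\log^*\alpha$ remains to be found. We also do not know whether shared randomness makes cubes in $\mathbf R^3$ learnable at every fixed error.
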